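# Cumulative Error of Just-in-Time Models along Arbitrary Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Just-in-Time model predicts at the current operating point by a weighted sum of stored outputs. We study the weights that minimize the worst-case mean square error over a known Hölder ball, for any smoothness and any regressor dimension. For every regressor sequence that does not depend on the noise, the sum of these errors over time is determined up to constant factors. The constants depend only on the dimension, the smoothness and a bound on the signal-to-noise ratio. The resulting formula involves only counts of neighboring points, and it does not depend on the order in which the points are visited. For Gaussian noise, no predictor, linear or not, has a worst-case cumulative error that is smaller by more than a constant factor. A second choice of weights attains the same cumulative bound in expectation when the regressors depend on past noise.

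**Keywords:** Non-parametric identification, Nonlinear systems, Minimax prediction

## 1. INTRODUCTION

Let a non-linear dynamical system be described by

$$y_t=m(\varphi_t)+e_t,\tag{1}$$

with output $y_t\in\mathbb R$ and regressor $\varphi_t\in\mathbb R^n$. Except in Section 5, the $e_t$ are i.i.d. with mean zero and variance $\lambda>0$, and the regressors are deterministic. Random regressors that are independent of the noise are covered by conditioning.

A Just-in-Time model stores the data and postpones estimation until the operating point $\varphi_t$ is known. It then computes

$$\hat m_{\rm JIT}(\varphi_t)=\sum_{i<t}w_iy_i,\tag{2}$$

with weights that minimize a mean square error (MSE) criterion at that point. Stenman, Nazin and Gustafsson (1997) analyzed the method for scalar, equidistant regressors and a twice differentiable $m$, and obtained the rate $N^{-4/5}$. They pointed out that dynamical systems do not produce such regressors, and left the general case open. Here the design assumption is removed altogether.

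Suppose that $m$ has smoothness $s$ with constant $L$, and let $M_t(h)$ be the number of earlier regressors within distance $h$ of $\varphi_t$. The usual balance of squared bias against variance suggests an MSE of the order

$$V_t=\min\Big\{L^2,\ \inf_{h>0}\Big(L^2h^{2s}+\frac{\lambda}{M_t(h)}\Big)\Big\}.\tag{3}$$

For $s\le1$ a plain average attains this. For $s>1$ the weights must also cancel the Taylor polynomial of $m$. The neighbors may be clustered, or lie close to a curve, and (3) can then be wrong by an arbitrarily large factor.

Our main result is that (3) is nevertheless correct *when summed over time*. This holds along every trajectory, for all $s$ and $n$, up to constants depending only on $s$, $n$ and a bound on $L^2/\lambda$. For Gaussian noise the same sum is a lower bound for the worst-case cumulative error of all predictors. In particular, for $s=2$ the time-averaged MSE is $O(N^{-4/5})$ for every sequence in $[0,1]$, with no logarithmic loss.

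Section 2 reviews earlier results, and Section 3 defines the predictor. The main result is stated and proved in Section 4. Section 5 treats regressors that depend on past noise, as in nonlinear ARX models.

## 2. NON-PARAMETRIC ESTIMATION

The result that we start from is the following.

**Proposition 2.1.** Let $\varphi_i=i/N$, $i=1,\dots,N$, and assume that

- (i) $m''$ is continuous, and $\varphi$ is an interior grid point with $m''(\varphi)\neq0$.
- (ii) The weights reproduce affine functions and vanish at distances from $\varphi$ larger than $(15\lambda/(m''(\varphi)^2N))^{1/5}$.

Then the smallest MSE at $\varphi$ is asymptotically equivalent to

$$\frac34\left(\frac{m''(\varphi)^2\lambda^4}{15}\right)^{1/5}N^{-4/5}.\tag{4}$$

**Proof** See (Stenman *et al.*, 1997), Proposition 4.1 and equation (40). $\square$

The optimal weights in this result involve the unknown $m''$. One may instead minimize the worst-case MSE over a class of functions (Sacks and Ylvisaker, 1978; Donoho, 1994). In system identification this is called direct weight optimization (Roll *et al.*, 2005). Such weights are defined for any design, but rates for them are usually derived under design assumptions. A positive density gives $N^{-2s/(2s+n)}$ (Stone, 1980). Regularly varying densities are treated in (Gaïffas, 2005), and smooth manifolds in (Bickel and Li, 2007).

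The closest earlier work on arbitrary sequences is (Kulkarni and Posner, 1995), where time-averaged nearest neighbor errors are bounded by covering numbers. A tree-based method for streams of unknown dimension is given in (Kpotufe and Orabona, 2013). Delattre and Gaïffas (2011) bound the error at a fixed point by an occupation time, and allow feedback. These three results concern $s\le1$, where no cancellation is needed.

Smoother classes are covered by online regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015), and the link between cumulative risk and metric entropy is classical (Haussler and Opper, 1997). Those bounds concern a global predictor and one function $m$ for the whole run. They do not control the worst-case error at each operating point, where the worst function changes with $t$. Sums of such pointwise errors can be bounded through the eluder dimension (Russo and Van Roy, 2014), which Grant and Leslie (2020) estimate for integer $s$ on an interval. We know of no earlier two-sided evaluation of this sum for $s>1$ that holds for each individual trajectory.

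## 3. JUST-IN-TIME MODELS

We write $|z|$ for the maximum norm of a point in $\mathbb R^n$, $|\alpha|$ for the order of a multi-index, and $\|\cdot\|$ for the Euclidean norm. Fix $s>0$. Let $k$ be the largest integer strictly below $s$, and let $D$ be the number of multi-indices with $|\alpha|\le k$. Put

$$\|m\|_{C^s}=\max\Big\{\max_{|\alpha|\le k}\sup_z|\partial^\alpha m(z)|,\ \max_{|\alpha|=k}\sup_{z\ne z'}\frac{|\partial^\alpha m(z)-\partial^\alpha m(z')|}{|z-z'|^{s-k}}\Big\}$$

and $\mathcal F=\{m:\|m\|_{C^s}\le L\}$. The numbers $s$, $L$ and $\lambda$ are taken as known. The Just-in-Time weights at time $t$ solve the strictly convex problem

$$U_t=\min_w\Big\{\sup_{m\in\mathcal F}\Big(\sum_{i<t}w_im(\varphi_i)-m(\varphi_t)\Big)^2+\lambda\|w\|^2\Big\}.\tag{5}$$

Thus $U_t$ is the worst-case MSE of (2), and it depends only on $\varphi_1,\dots,\varphi_t$. We do not require exact reproduction of polynomials, since this may be impossible for a general trajectory.

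Two standard bounds will be used; compare (Donoho, 1994). First, the Cauchy–Schwarz inequality gives

$$U_t\ge\frac{\lambda\, g(\varphi_t)^2}{\lambda+\sum_{i<t}g(\varphi_i)^2},\qquad g\in\mathcal F.\tag{6}$$

Second, with $\mathcal G_t=\{g\in\mathcal F:\sum_{i<t}g(\varphi_i)^2\le\lambda\}$,

$$U_t\le\omega_t^2,\qquad\text{where }\ \omega_t=\max_{g\in\mathcal G_t}g(\varphi_t).\tag{7}$$

Indeed, the vectors $(g(\varphi_i))_{i\le t}$, $g\in\mathcal F$, form a compact, convex, symmetric set. The minimax theorem therefore gives

$$\inf_w\max_{g\in\mathcal F}\Big\{g(\varphi_t)-\sum_{i<t}w_ig(\varphi_i)+\sqrt\lambda\,\|w\|\Big\}=\omega_t,$$

because the infimum over $w$ for fixed $g$ is $g(\varphi_t)$ on $\mathcal G_t$ and $-\infty$ elsewhere. The left side is the infimum of worst-case bias plus standard deviation, so (7) follows.

We compare (2) with the best possible method. Let

$$R_N=\inf_{\tilde m}\ \sup_{m\in\mathcal F}\ \sum_{t=1}^NE\big(\tilde m_t-m(\varphi_t)\big)^2,\tag{8}$$

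where $\tilde m_t$ is any measurable function of $y_1,\dots,y_{t-1}$ and of the entire trajectory $\varphi_1,\dots,\varphi_N$. Clearly $R_N\le\sum_tU_t$.

A *cube of level* $j=0,1,\dots$ is a set $Q=2^{-j}(z+[0,1)^n)$ with $z\in\mathbb Z^n$. Denote its side by $\delta_Q$, its center by $c_Q$, and the number of $t\le N$ with $\varphi_t\in Q$ by $M_Q$. Define

$$\Theta_N=\sum_Q\min\{\lambda,\ M_QL^2\delta_Q^{2s}\},\tag{9}$$

where the sum runs over the cubes of all levels. We call $Q$ *heavy* if $M_QL^2\delta_Q^{2s}\ge\lambda$, and *light* otherwise. Stopping rules of this kind go back to (Birman and Solomjak, 1967).

## 4. PROPERTIES OF JUST-IN-TIME MODELS ALONG A TRAJECTORY

Below, $c$ and $C$ are positive constants that depend only on $n$, $s$ and the number $A$ in assumption (ii). The notation $x\asymp y$ means $cy\le x\le Cy$.

**Proposition 4.1.** Consider the model (1), with any $n\ge1$ and $s>0$, and the predictor (2) with weights given by (5). Assume that:

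- (i) $\varphi_1,\dots,\varphi_N$ are arbitrary fixed points of $\mathbb R^n$, not necessarily distinct.
- (ii) $L^2\le A\lambda$ for some $A\ge1$.

Then

$$\sum_{t=1}^NU_t\ \asymp\ \sum_{t=1}^NV_t\ \asymp\ \Theta_N.\tag{10}$$

If the noise is Gaussian, then also

$$R_N\le\sum_{t=1}^NU_t\le C\,R_N.\tag{11}$$

**Proof** Replacing $L$ by $L/\sqrt A$ changes $U_t$, $V_t$ and $\Theta_N$ by a factor of at most $A$, and does not increase $R_N$. After rescaling the outputs we may thus assume $L=1\le\lambda$.

*Step 1: A scale for each instant.* Fix $t$, and for real $j\ge0$ put

$$\omega_t(j)=\max\big\{g(\varphi_t):\ g\in\mathcal G_t,\ |\partial^\alpha g(\varphi_t)|\le2^{-j(s-|\alpha|)}\text{ for }|\alpha|\le k\big\}.\tag{12}$$

The maximum exists by the Arzelà–Ascoli theorem. Note that $\omega_t(0)=\omega_t$ and $\omega_t(j)\le2^{-js}$. We claim that there is an integer $l\ge1$, depending only on $n$ and $s$, and an integer $j_t\ge0$, such that

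$$\omega_t\le C\,\omega_t(j_t),\qquad \omega_t(j_t+l)\le\tfrac14\,\omega_t(j_t).\tag{13}$$

The reason is that a convex set of Taylor coefficients changes character only a bounded number of times under rescaling. A related principle is used in Whitney extension theory (Carruth *et al.*, 2020).

The vectors $(\partial^\alpha g(\varphi_t))_{|\alpha|\le k}$, $g\in\mathcal G_t$, form a compact, convex, symmetric set $X\subset\mathbb R^D$. It has interior points, since $\mathcal G_t$ contains a small multiple of every smooth function of compact support. By John's ellipsoid theorem there is a positive definite matrix $J$ with

$$\{x:x^TJx\le1\}\subset X\subset\{x:x^TJx\le D\}.$$

Let $\Lambda_j=\operatorname{diag}(4^{j(s-|\alpha|)})$. The vectors admitted in (12) include all $x$ with $x^T(J+\Lambda_j)x\le1$, and they all satisfy $x^T(J+\Lambda_j)x\le2D$. Hence

$$u(j)\le\omega_t(j)^2\le2D\,u(j),\qquad u(j)=\big[(J+\Lambda_j)^{-1}\big]_{00}=\frac{\det(J'+\Lambda_j')}{\det(J+\Lambda_j)},\tag{14}$$

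where the prime deletes the row and column with $\alpha=0$. Expansion in principal minors gives

$$\det(J+\Lambda_j)=\sum_{S}\det(J_{S^c,S^c})\prod_{\alpha\in S}4^{j(s-|\alpha|)},$$

where $S$ runs over all subsets of the $D$ indices. The numerator in (14) has an expansion of the same form. All terms are positive, so each sum is within a factor $2^D$ of its largest term.

It follows that $|\log_2\omega_t(j)-f(j)|\le C_0$, where $f$ is a difference of two maxima of at most $2^D$ affine functions each. So $f$ is continuous on $[0,\infty)$ and has at most $2^{D+1}$ affine pieces. Its slopes belong to a finite set that, like $C_0$, depends only on $n$ and $s$. Let the non-zero elements of this set have moduli in $[\gamma_1,\gamma_2]$, with $\gamma_1>0$, and choose $l$ with $\gamma_1l\ge2C_0+2$.

Take the first piece that has negative slope and length at least $l+1$. There is such a piece, because $f(j)\to-\infty$. Let $j_t$ be the smallest integer in it. Every earlier piece is non-decreasing or shorter than $l+1$, so

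$$f(j_t)\ge f(0)-2^{D+1}\gamma_2(l+1),\qquad f(j_t+l)\le f(j_t)-2C_0-2.$$

This proves (13).

*Step 2: $\sum U_t\le C\Theta_N$.* Fix a cube $Q$ of level $j$, and let

$$T_Q=\{t\le N:\ j_t=j,\ \varphi_t\in Q\}.$$

Every $t$ belongs to exactly one such set. For $t\in T_Q$, let $g_t$ attain $\omega_t(j)$, and consider the rescaled function

$$u\mapsto\delta_Q^{-s}g_t(c_Q+\delta_Qu),\qquad|u|\le\tfrac12.$$

Its derivatives up to order $k$ are bounded by 1 at one point, and those of order $k$ have Hölder constant at most 1. By the Arzelà–Ascoli theorem, the set of all functions with these two properties is totally bounded in $C^k$. We can therefore split $T_Q$ into at most $C$ groups such that, within a group, the rescaled functions and their derivatives up to order $k$ differ by at most $2^{-ls}$.

Let $\tau$ be the last instant in a group, and let $t$ be any instant in it. Then $g_\tau\in\mathcal G_\tau\subset\mathcal G_t$, so $(g_t-g_\tau)/2\in\mathcal G_t$. Moreover,

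$$|\partial^\alpha(g_t-g_\tau)(\varphi_t)|\le2^{-ls}\delta_Q^{s-|\alpha|}\le2^{-(j+l)(s-|\alpha|)}.$$

Thus $(g_t-g_\tau)/2$ is admitted in the definition of $\omega_t(j+l)$, and (13) gives

$$\omega_t(j)-g_\tau(\varphi_t)\le2\,\omega_t(j+l)\le\tfrac12\,\omega_t(j).$$

So the single function $g_\tau$ satisfies $g_\tau(\varphi_t)\ge\omega_t(j)/2$ throughout the group. Since $g_\tau\in\mathcal G_\tau$,

$$\sum_{t\in\text{group}}\omega_t(j)^2\le4\sum_{t\le\tau}g_\tau(\varphi_t)^2\le4(\lambda+1)\le8\lambda.$$

By (7) and (13) we have $U_t\le C\omega_t(j)^2$ on $T_Q$. Hence

$$\sum_{t\in T_Q}U_t\le C\lambda,\qquad\text{and}\qquad U_t\le C\delta_Q^{2s}\ \text{ for }t\in T_Q.\tag{15}$$

The set $T_Q$ has at most $M_Q$ elements. Summation over $Q$ gives $\sum U_t\le C\Theta_N$.

*Step 3: $V_t\le CU_t$.* Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 for $|u|\le1/2$ and supported in $|u|<1$. For $h\le1$, the function $h^s\chi(\cdot/h)$ has $C^s$ norm at most $\|\chi\|_{C^s}$. Put

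$$c_0=\frac{1-3^{-s/2}}{2\|\chi\|_{C^s}}.$$

Choose $h$ with $h^{2s}=V_t/2$. Then (3) gives $M_t(h)h^{2s}\le\lambda$. Applying (6) to $g(z)=c_0h^s\chi((z-\varphi_t)/h)$ yields $U_t\ge c_0^2V_t/4$.

*Step 4: Two counting facts.* Let $\mathcal H_j$ be the family of heavy cubes of level $j$, and put

$$H=\sum_j\#\mathcal H_j<\infty,\qquad\Theta^0=\sum_{\delta_Q=1}\min\{\lambda,M_Q\}.$$

Every light cube lies in a light cube that has level 0 or a heavy parent. The sum of $M_R\delta_R^{2s}$ over all cubes $R\subset Q$ equals $M_Q\delta_Q^{2s}/(1-4^{-s})$. Therefore

$$\Theta_N\le C(\lambda H+\Theta^0).\tag{16}$$

Call two cubes of the same level *neighbors* if their closures meet. Each cube has $3^n$ neighbors, itself included. Let $b=n+3$, and let $\mathcal C$ be a finite family of cubes of level $j\ge b$ that has $\kappa$ connected components under this relation. Then the neighbors of its members lie in at most

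$$2^n\kappa+\tfrac12\#\mathcal C\tag{17}$$

cubes of level $j-b$.

To see this, traverse a component with $p$ members by a walk through at most $2p$ cubes, going around a spanning tree. Cut the walk into at most $1+2^{2-b}p$ pieces of at most $2^{b-1}$ cubes. A piece and its neighbors span at most $2^b$ cubes in each coordinate, and so meet at most $2^n$ cubes of level $j-b$. This gives $2^n+p/2$ cubes for the component, and (17) follows.

*Step 5: $\Theta_N\le C\sum V_t$.* Put $K_j=\lambda4^{js}$, so that a cube of level $j$ is heavy when $M_Q\ge K_j$. Let $\nu_j$ be the number of instants with $M_t(2^{-j})\le3^nK_j$. At such an instant $V_t\ge3^{-n}4^{-js}$, as is seen by treating $h\ge2^{-j}$ and $h<2^{-j}$ separately in (3). Summing a geometric series for each $t$ gives

$$\lambda\sum_j\frac{\nu_j}{K_j}=\sum_j\nu_j4^{-js}\le C\sum_tV_t.\tag{18}$$

In each component of $\mathcal H_j$, take the cube that is the first to receive $\lceil K_j\rceil$ visits. At each of these visits, every neighbor contains fewer than $K_j$ earlier points, so the visit is counted in $\nu_j$. Thus $\mathcal H_j$ has at most $\nu_j/K_j$ components.

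If a heavy cube of level $j-b$ contains no neighbor of a member of $\mathcal H_j$, then all of its at least $K_{j-b}$ visits are counted in $\nu_j$. By (17),

$$\#\mathcal H_{j-b}\le(2^n+4^{bs})\frac{\nu_j}{K_j}+\tfrac12\#\mathcal H_j.$$

Summing over $j\ge b$ and using (18) gives $\lambda H\le C\sum V_t$. Likewise, all visits to a unit cube without a heavy neighbor are counted in $\nu_0$, so $\Theta^0\le3^n\lambda H+\nu_0$. Now (16) and (18) give $\Theta_N\le C\sum V_t$, and (10) is proved.

*Step 6: A Bayesian bound.* Let the noise be Gaussian. It remains to show that $R_N\ge c\Theta_N$. Suppose that $\psi_1,\dots,\psi_q$ satisfy

$$\sum_p\xi_p\psi_p\in\mathcal F\quad\text{for all }\xi\in[-1,1]^q.\tag{19}$$

Give the $\xi_p$ independent prior densities $\cos^2(\pi\xi_p/2)$ on $[-1,1]$, each with Fisher information $\pi^2$. Put

$$v_t=(\psi_p(\varphi_t))_p,\qquad F_t=\pi^2I+\lambda^{-1}\sum_{i\le t}v_iv_i^T.$$

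The multivariate van Trees inequality (Gill and Levit, 1995) states that any estimator of $v_t^T\xi$ from $y_1,\dots,y_{t-1}$ has Bayes MSE at least $v_t^TF_{t-1}^{-1}v_t$. This is at least

$$\lambda\log\big(1+\lambda^{-1}v_t^TF_{t-1}^{-1}v_t\big)=\lambda\log\frac{\det F_t}{\det F_{t-1}}.$$

If $\Psi$ is the matrix with rows $v_t^T$, summation over $t$ gives

$$R_N\ge\lambda\log\det\Big(I+\frac{\Psi^T\Psi}{\pi^2\lambda}\Big).\tag{20}$$

First take the functions $c_0\chi(z-c_Q)$, where $Q$ runs over the visited unit cubes in one of the $2^n$ parity classes. Their supports are disjoint, so (19) holds and $\Psi^T\Psi$ is diagonal with entries at least $c_0^2M_Q$. Choosing the best class gives

$$R_N\ge c\,\Theta^0.\tag{21}$$

*Step 7: $R_N\ge c\lambda H$.* Assume $H>0$. Go through the heavy cubes in order of increasing side. Select a cube $Q$ if its center is at distance at least $4\delta_Q$ from the centers of all cubes selected before. This gives cubes $Q_1,\dots,Q_q$ with centers $z_p$ and sides $\delta_1\le\dots\le\delta_q$. Put

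$$\rho_p=\min\Big\{1,\ \tfrac14\min_{p'<p}|z_p-z_{p'}|\Big\}\ge\delta_p,\qquad\theta_p=(\delta_p/\rho_p)^{s/2}\le1,$$

with $\rho_1=1$, and

$$\psi_p(z)=c_0\,\theta_p\,\rho_p^s\,\chi\big((z-z_p)/\rho_p\big).$$

Suppose that $p'<p$ and that the supports of $\psi_{p'}$ and $\psi_p$ meet. Then $4\rho_p\le\rho_p+\rho_{p'}$. Since $\delta_{p'}\le\delta_p$, it follows that $\theta_{p'}\le3^{-s/2}\theta_p$. Hence the $\theta_p$ of the supports containing any given point sum to at most $(1-3^{-s/2})^{-1}$. Each expression in the $C^s$ norm involves at most two points, so (19) holds by the choice of $c_0$.

The function $\psi_p$ equals $c_0(\delta_p\rho_p)^{s/2}$ on $Q_p$ and vanishes on $Q_{p'}$ for $p'<p$. In particular the $Q_p$ are disjoint. The $q\times N$ matrix $P$ with entries $M_{Q_p}^{-1/2}1\{\varphi_t\in Q_p\}$ therefore has orthonormal rows. The matrix $B=P\Psi$ is triangular, $\Psi^T\Psi\succeq B^TB$, and, since $Q_p$ is heavy,

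$$B_{pp}^2=c_0^2M_{Q_p}(\delta_p\rho_p)^s\ge c_0^2\lambda(\rho_p/\delta_p)^s.$$

For $x>0$, the Cauchy–Binet formula expresses $\det(I+xB^TB)$ as the sum of the squares of all minors of $\sqrt x\,B$. Keeping only the principal minors gives the lower bound $\prod_p(1+xB_{pp}^2)$. So (20) yields

$$R_N\ge c\lambda\sum_p\big(3+\log_2(\rho_p/\delta_p)\big).\tag{22}$$

To compare this sum with $H$, let $E_j=\{z_p:\delta_p\le2^{-j}\}$. Let $\mathcal C_j$ be the family of cubes of level $j$ that meet $E_j$, and let $\kappa_j$ be its number of components. By the selection rule, the center of each heavy cube of level $j$ is within $4\cdot2^{-j}$ of $E_j$. Hence $\#\mathcal H_j\le9^n\#\mathcal C_j$.

Let $z_p$ be the point of $E_j$ with the smallest index in a given component of $\mathcal C_j$. All earlier centers belong to $E_j$ and lie in other components. Therefore $\delta_p\le2^{-j}\le4\rho_p$, and so

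$$\sum_j\kappa_j\le\sum_p\big(3+\log_2(\rho_p/\delta_p)\big).$$

Since $E_{j-b}\subset E_j$, the bound (17) gives $\#\mathcal C_{j-b}\le2^n\kappa_j+\frac12\#\mathcal C_j$. Only finitely many $\mathcal C_j$ are non-empty, so summation gives $H\le C\sum_j\kappa_j$. By (22), $R_N\ge c\lambda H$. Together with (16), (21) and Step 2, this proves (11). $\square$

The quantity $\Theta_N$ does not depend on the order of the regressors. A slow sweep, a chaotic orbit and a random shuffle through the same points thus have the same cumulative MSE, up to a constant factor. By (11), neither a nonlinear global model nor advance knowledge of the trajectory gains more than a constant factor in the worst case over $\mathcal F$.

The equivalence (10) does not hold term by term. Let $n=1$, $s=2$ and $L=\lambda=1$. For $i=1,\dots,I$, where $I=\lfloor\frac16\log_2M\rfloor$, let the trajectory stay $M$ steps at the point $2^iM^{-1/2}$. In stage $i$, (6) with $g(z)=2^{-i}\sin z$ gives $U_t\ge1/(10M)$. On the other hand $V_t\le M^{-4/3}+1/(t-1)$. So $U_N/V_N\to\infty$ as $M\to\infty$, where $N=IM$. The same example gives $\sum U_t^p/\sum V_t^p\to\infty$ for every $0<p<1$, so (10) would fail with root mean square errors in place of MSEs.

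Convergence rates follow by counting cubes. In the next result the constants may also depend on $d$.

**Proposition 4.2.** Assume that:

- (i) $L^2\le A\lambda$.
- (ii) The regressors lie in a fixed set that meets at most $a2^{jd}$ cubes of level $j$ for each $j\ge0$, where $a,d>0$.

Then, with $r=2s/(2s+d)$,

$$\frac1N\sum_{t=1}^NU_t\le C\,L^{2(1-r)}\Big(\frac{a\lambda}N\Big)^{r}.\tag{23}$$

However long the trajectory is, for each $\varepsilon>0$,

$$\#\{t:U_t>\varepsilon\}\le C\,a\,\frac\lambda\varepsilon\Big(\frac{L^2}\varepsilon\Big)^{d/(2s)}.\tag{24}$$

If the regressors form a stationary process independent of the noise, the right side of (23) also bounds $EU_N$.

**Proof** Splitting the sum at the level where its two terms cross gives

$$\Theta_N\le\sum_j\min\{\lambda a2^{jd},\ NL^24^{-js}\}\le C(a\lambda)^r(NL^2)^{1-r},\tag{25}$$

and (23) follows from (10).

By (15), an instant with $U_t>\varepsilon$ belongs to a set $T_Q$ with $L^2\delta_Q^{2s}\ge c\varepsilon$. At most $Ca(L^2/\varepsilon)^{d/(2s)}$ such cubes are visited, and each $T_Q$ contains at most $C\lambda/\varepsilon$ such instants. This proves (24).

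Discarding the oldest observation cannot decrease (5). In the stationary case $EU_t$ is therefore non-increasing, and $EU_N\le N^{-1}\sum_tEU_t$. $\square$

For $s=2$ and any sequence in $[0,1]$, the bound (23) is $C(L^2\lambda^4)^{1/5}N^{-4/5}$. This is the order of (4), with no assumption on spacing. The bound improves when $m$ is smoother or when the regressors stay on a set of low dimension, and the weights do not need to know that dimension. The stationary case requires neither mixing nor ergodicity.

The exponent in (23) cannot be improved if the set also meets at least a constant times $2^{jd}$ cubes of each level. Choose $j$ with $2^{j(2s+d)}$ of order $N$, and spread the points evenly over these cubes. Then $\Theta_N$ is of order $N^{1-r}$.

## 5. REGRESSORS GENERATED UNDER FEEDBACK

If $\varphi_t$ contains past outputs, the weights depend on the noise, and (5) is no longer the MSE. We then replace the supremum in (5) by a sum of squares. For each cube $Q$ and each $|\alpha|\le k$, let

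$$f_{Q,\alpha}(z)=L\delta_Q^s\Big(\frac{z-c_Q}{\delta_Q}\Big)^\alpha1\{z\in Q\},$$

and let the weights $\tilde w_{t,i}$ attain

$$\sigma_t^2=\min_w\Big\{\sum_{Q,\alpha}\Big(\sum_{i<t}w_if_{Q,\alpha}(\varphi_i)-f_{Q,\alpha}(\varphi_t)\Big)^2+\lambda\|w\|^2\Big\}.\tag{26}$$

This is the linear least squares predictor for a multiscale tree model of the kind used in (Chou *et al.*, 1994). The proof below combines a known identity for ridge regression (Zhdanov and Kalnishkan, 2013) with a determinant argument in the style of (Lai and Wei, 1982). What has to be added is that both resulting terms are bounded by $\Theta_N$.

**Proposition 5.1.** Consider the model (1) with a filtration $(\mathcal A_t)$, and assume that:

- (i) $\varphi_t$ is $\mathcal A_{t-1}$-measurable and $e_t$ is $\mathcal A_t$-measurable.
- (ii) $E(e_t\mid\mathcal A_{t-1})=0$ and $E(e_t^2\mid\mathcal A_{t-1})\le\lambda$.
- (iii) $m\in\mathcal F$ and $L^2\le A\lambda$.

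Then

$$E\sum_{t=1}^N\Big(\sum_{i<t}\tilde w_{t,i}y_i-m(\varphi_t)\Big)^2\le C\,E\Theta_N.\tag{27}$$

**Proof** Identify a function with its vector of values at $\varphi_1,\dots,\varphi_N$, and put

$$\Gamma_j=\lambda I+\sum_{\delta_Q\le2^{-j}}\ \sum_\alpha f_{Q,\alpha}f_{Q,\alpha}^T.$$

For a centered random vector with covariance $\Gamma_0$, the $\tilde w_{t,i}$ are the one-step prediction coefficients, and $\lambda+\sigma_t^2$ are the innovation variances. The Cholesky factorization therefore gives, for each realization of the regressors and each $x\in\mathbb R^N$,

$$\sum_t\frac{(x_t-\sum_{i<t}\tilde w_{t,i}x_i)^2}{\lambda+\sigma_t^2}=x^T\Gamma_0^{-1}x,\qquad\prod_t(\lambda+\sigma_t^2)=\det\Gamma_0.\tag{28}$$

Taking $w=0$ in (26) shows that $\sigma_t^2\le C\lambda$. In particular the weights are bounded. If $x=\sum\theta_{Q,\alpha}f_{Q,\alpha}+v$, with a finite sum over cubes of level at least $j$, then the Cauchy–Schwarz inequality gives

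$$x^T\Gamma_j^{-1}x\le\|\theta\|^2+\|v\|^2/\lambda.\tag{29}$$

*Bias.* Let $P_Q$ be the Taylor polynomial of $m$ of degree $k$ at $c_Q$. For each heavy $Q$, expand $P_Q-P_{Q'}$ on $Q$ in the functions $f_{Q,\alpha}$. Here $Q'$ is the parent of $Q$, and $P_{Q'}=0$ if $Q$ has level 0. By Taylor's formula the coefficients are bounded by $C$.

The parent of a heavy cube is heavy, so these expansions telescope. The remainder at $\varphi_t$ is at most $CL\delta_Q^s$, where $Q$ is the largest light cube containing $\varphi_t$. By (29), $m^T\Gamma_0^{-1}m\le C\Theta_N/\lambda$. Then (28) gives, for every realization,

$$\sum_t\Big(m(\varphi_t)-\sum_{i<t}\tilde w_{t,i}m(\varphi_i)\Big)^2\le C\Theta_N.\tag{30}$$

*Determinant.* By concavity of $\log\det$,

$$\log\det\Gamma_j-\log\det\Gamma_{j+1}\le\sum_{\delta_Q=2^{-j}}\sum_\alpha f_{Q,\alpha}^T\Gamma_{j+1}^{-1}f_{Q,\alpha}.$$

We apply (29) to each term in two ways. With $\theta=0$, the term is at most $M_QL^2\delta_Q^{2s}/\lambda$. With $v=0$, it is at most $C$, because $f_{Q,\alpha}$ is a combination with bounded coefficients of the functions belonging to the children of $Q$. Since $\Gamma_j\to\lambda I$, summation over $j$ gives

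$$\sum_t\log(1+\sigma_t^2/\lambda)\le C\Theta_N/\lambda.\tag{31}$$

*Noise.* Put $\epsilon_t=\sum_{i<t}\tilde w_{t,i}e_i$. By (28) with $x=(e_1,\dots,e_N)^T$,

$$\sum_t\frac{(e_t-\epsilon_t)^2}{\lambda+\sigma_t^2}\le\sum_t\frac{e_t^2}\lambda.$$

Both $\epsilon_t$ and $\sigma_t$ are $\mathcal A_{t-1}$-measurable, and $\epsilon_t$ is square integrable. The cross terms therefore have mean zero, and

$$E\sum_t\frac{\epsilon_t^2}{\lambda+\sigma_t^2}\le E\sum_t\frac{e_t^2\,\sigma_t^2}{\lambda(\lambda+\sigma_t^2)}\le E\sum_t\frac{\sigma_t^2}{\lambda+\sigma_t^2}\le E\sum_t\log(1+\sigma_t^2/\lambda).$$

By (31), $E\sum\epsilon_t^2\le CE\Theta_N$. Together with (30), this proves (27). $\square$

Suppose in addition that $\sup_tE|\varphi_t|^p<\infty$ for some $p>2s$. Then the average MSE is $O(N^{-r})$ with $r=2s/(2s+n)$. To see this, split $\mathbb R^n$ into $[-1,1)^n$ and the shells between the boxes $[-2^i,2^i)^n$. The expected number of points in shell $i$ is $O(N2^{-ip})$. Applying (25) with $d=n$ to each shell, and then Jensen's inequality, gives

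$$E\Theta_N=O\Big(N^{1-r}\sum_i2^{i(nr-p(1-r))}\Big).$$

The series converges because $p>2s$. Moment conditions of this kind are known from the case of independent data (Kohler *et al.*, 2009).

Since $m$ is bounded, this covers every nonlinear ARX system satisfying (i)–(iii) whose noise and inputs have bounded moments of some order above $2s$, under any causal controller. No excitation condition is needed.

## 6. CONCLUSIONS

For a Hölder ball of any order and dimension, the sum of the pointwise worst-case errors of the Just-in-Time predictor has been determined up to constants, along every trajectory that does not depend on the noise. For Gaussian noise, this sum is within a constant factor of the minimax cumulative error over all predictors. The rate found by Stenman *et al.* (1997) on an equidistant grid thus holds, as a time average, for every bounded scalar trajectory.

The constants are not sharp, in contrast to (4), and $s$, $L$ and $\lambda$ are assumed known. Under feedback, the bound is proved for the weights (26) and for each fixed system. We have not proved it for the weights (5).

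## 7. REFERENCES

- Bickel, P.J. and B. Li (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series* **54**, 177–186.
- Birman, M.Š. and M.Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* **73**, 331–355.
- Carruth, J., A. Frei-Pearson, A. Israel and B. Klartag (2020). A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Revista Matemática Iberoamericana* **36**, 1917–1956.
- Chou, K.C., A.S. Willsky and A. Benveniste (1994). Multiscale recursive estimation, data fusion, and regularization. *IEEE Transactions on Automatic Control* **39**, 464–478.
- Delattre, S. and S. Gaïffas (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* **121**, 2899–2924.
- Donoho, D.L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* **22**, 238–270.
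- Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* **14**, 1–27.
- Gaillard, P. and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. In: *Proceedings of the 28th Conference on Learning Theory*.
- Gill, R.D. and B.Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.
- Grant, J.A. and D.S. Leslie (2020). On Thompson sampling for smoother-than-Lipschitz bandits. In: *Proceedings of AISTATS 2020*. arXiv:2001.02323.
- Haussler, D. and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics* **25**, 2451–2492.
- Kohler, M., A. Krzyżak and H. Walk (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference* **139**, 1286–1296.
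- Kpotufe, S. and F. Orabona (2013). Regression-tree tuning in a streaming setting. In: *Advances in Neural Information Processing Systems 26*.
- Kulkarni, S.R. and S.E. Posner (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory* **41**, 1028–1039.
- Lai, T.L. and C.Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics* **10**, 154–166.
- Rakhlin, A. and K. Sridharan (2014). Online non-parametric regression. In: *Proceedings of the 27th Conference on Learning Theory*.
- Roll, J., A. Nazin and L. Ljung (2005). Nonlinear system identification via direct weight optimization. *Automatica* **41**, 475–490.
- Russo, D. and B. Van Roy (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research* **39**, 1221–1243.
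- Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *The Annals of Statistics* **6**, 1122–1137.
- Stenman, A., A.V. Nazin and F. Gustafsson (1997). Asymptotic properties of Just-in-Time models. Report LiTH-ISY-R-1949. Linköping University, Sweden.
- Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* **8**, 1348–1360.
- Zhdanov, F. and Y. Kalnishkan (2013). An identity for kernel ridge regression. *Theoretical Computer Science* **473**, 157–178.
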